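# Snuffy Revisited: A Short Proof of the Layer Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem on the Snuffy sparse transformer says that its random attention patterns meet the standard criterion for universal approximation after about $n\log 2/\lambda_r$ layers. Here $n$ is the number of patches and $\lambda_r$ is the number of random global patches per layer. The published argument rests on a Hamiltonicity theorem and two specialized results on coupon collecting. We replace them with a pairing argument and one inequality between fractions, after which the textbook central limit theorem and Chebyshev's inequality finish the proof. The limit formula in the original statement is false as printed. We prove a corrected theorem over the entire parameter range and show that the corrections cannot be dropped.

## 1 Introduction

A whole slide image yields thousands of patches, which makes full attention expensive. The Snuffy architecture of Jafarinia et al. [9] lets only some patches attend globally: $\lambda_{top}$ fixed ones, and $\lambda_r$ others drawn afresh in each layer. Let $L$ be the number of layers after which these patterns satisfy the universal approximation criterion of Yun et al. [13]. Theorem 2 of [9] asserts that, for $\lambda_r=\mathcal O(n)$, the variable $L$ concentrates around $n\log 2/\lambda_r$, with

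$$
\lim_{n\to\infty}\mathbb P\Big(\Big|L-\frac{n\log 2}{\lambda_r}\Big|>\frac{c\sqrt n}{\lambda_r}\Big)=1-\Phi(c). \tag{1}
$$

The argument given there assumes $\lambda_{top}=\mathcal O(\lambda_r)$ and addresses only the inequality "$\le$".

The concentration is real, but **formula (1) is false as printed**. For $\lambda_r=\lambda_{top}=1$ the limit is $2(1-\Phi(c/\sqrt{1-\log 2}))$. For large $\lambda_r$ the window may contain no integer, so the probability can equal $1$. We therefore prove the theorem with the correct Gaussian tail and with an additive allowance, which is a bounded number of layers under the assumptions of [9].

Our proof has two parts. First, **pairing consecutive patches** shows that the criterion holds exactly when half of the patches have been global. Second, a **comparison of repeat probabilities** places $\lambda_rL$ between two sums of independent geometric variables.

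The contributions of this note are:

- A short proof that uses no result from graph theory or from the coupon collector literature.
- Gaussian bounds on both tails of $L$ for all $\lambda_r$ and $\lambda_{top}$, and the exact limit law when both are $o(\sqrt n)$.
- The bound $1-\Phi(c)$ of (1), with the additive allowance, for precisely those $c$ at which it can hold in general.

## 2 Related Work

**Sparse Transformers.** Yun et al. [13] gave the criterion used here. Jafarinia et al. [9] saw that checking it for Snuffy amounts to collecting half of the patches, and we keep their reduction. Cheng et al. [6] later obtained universality for their class of transformers from connectivity alone. That is a different criterion, and it does not determine the law of $L$.

**Classical Coupon Collecting.** Writing a collection time as a sum of independent geometric variables is classical. Baum and Billingsley [1] found its limit laws. The first part of our Lemma 2 is an easy case of their theorem, and we prove it directly.

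**Group Drawings.** Falgas-Ravry, Larsson and Markström [8] studied the time to cover a set by random subsets. Following them, [9] cuts a stream of single coupons into blocks of random length and invokes a concentration bound for those lengths. Sellke [11] used coupling to estimate the expected time to a full collection. Mikhailov [10], Vatutin and Mikhailov [12], and Betken and Thäle [4] proved normal approximations for the number of coupons still missing after a given number of groups. These results offer another route to $L$, through an analysis of dependent indicators.

Closest to our method is the work of Berend and Sher [2], continued in [3]. They split each group into single draws to compare the expected time to a full collection with the classical one. We use the same splitting, together with the standard coupling by common uniform variables. The step we add is to bound the repeat probability on both sides by classical repeat probabilities, one of them at a shifted index.

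## 3 Background

### 3.1 Notation

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, logarithms are natural, and $\Phi$ is the standard normal distribution function. We put

$$
m=\lfloor n/2\rfloor,\qquad \lambda=\lambda_{top}+\lambda_r,\qquad \sigma=\sqrt{1-\log 2}\approx0.554 .
$$

The integers $\lambda_{top}\ge0$ and $\lambda_r\ge1$ may depend on $n$ in any way, subject to $\lambda\le n$. Convergence in distribution is written $\Rightarrow$. We write $X\preceq Y$ if $X$ and $Y$ can be realized on one probability space with $X\le Y$.

### 3.2 Sums of Independent Variables

Let $G_0,\dots,G_{m-1}$ be independent variables with values in $\{1,2,\dots\}$ and $\mathbb P(G_j>i)=(j/n)^i$ for $i\ge1$. For an integer $k\le m$, set

$$
S_k=\sum_{0\le j<k}G_j ,
$$

so that $S_k=0$ when $k\le0$.

We use Lyapunov's central limit theorem [5, Theorem 27.3]. It states that if $Y_n$ is a finite sum of independent variables $\xi_{n,j}$, with $s_n^2=\operatorname{Var}Y_n$ and $s_n^{-3}\sum_j\mathbb E|\xi_{n,j}-\mathbb E\xi_{n,j}|^3\to0$, then $(Y_n-\mathbb EY_n)/s_n\Rightarrow\mathcal N(0,1)$.

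### 3.3 Sparse Transformers

A sparse transformer cycles through $p$ patterns. Under pattern $l$, patch $k$ attends to a set $\mathcal A_k^l\subseteq[n]$.

**Theorem 1 (Yun et al. [13]).** *Suppose that:*

1. *$k\in\mathcal A_k^l$ for all $k\in[n]$ and $l\in[p]$;*
2. *some permutation $\gamma$ of $[n]$ has $\gamma(i)\in\bigcup_{l\le p}\mathcal A^l_{\gamma(i+1)}$ for all $i<n$;*
3. *after finitely many layers of the cycle, every patch has attended to all patches, directly or through others.*

*Then softmax transformers with these patterns and a trainable positional embedding approximate every continuous map from a compact subset of $\mathbb R^{d\times n}$ to $\mathbb R^{d\times n}$ arbitrarily well in $L^q$, for each $1\le q<\infty$.*

As in [9], patterns satisfying conditions 1–3 are called *universal approximator sparsity patterns*. Theorem 1 explains this name and is not used in our proofs.

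## 4 Method

### 4.1 Snuffy Patterns

We work in the model analyzed in [9].

**Definition 1.** Fix $\Lambda_{top}\subseteq[n]$ of size $\lambda_{top}$. Let $\Lambda_r^1,\Lambda_r^2,\dots$ be independent uniform $\lambda_r$-subsets of $[n]\setminus\Lambda_{top}$, and let $\Lambda^l=\Lambda_{top}\cup\Lambda_r^l$. The Snuffy patterns are

$$
\mathcal A_k^l=\begin{cases}[n],&k\in\Lambda^l,\\ \Lambda^l\cup\{k\},&k\notin\Lambda^l.\end{cases}
$$

The layer count $L$ is the least $p\ge1$ for which the first $p$ patterns are universal approximator sparsity patterns.

### 4.2 Drawing One Patch at a Time

Generate $\Lambda_r^1,\Lambda_r^2,\dots$ in order, each by $\lambda_r$ uniform draws without replacement. Call a patch *covered* if it lies in $\Lambda_{top}$ or has been drawn. Call a draw a *repeat* if it returns a patch that was already covered.

Draw number $s$ must avoid $\Lambda_{top}$ and the earlier draws of its own layer. These form a set of

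$$
b=\lambda_{top}+\big((s-1)\bmod\lambda_r\big)<\lambda
$$

patches, all of them covered. Suppose that $j$ patches are covered just before this draw, so that $b\le j\le n$. Given the entire past, the draw is a repeat with probability $(j-b)/(n-b)$, and

$$
\boxed{\ \frac{j-\lambda}{n}\ \le\ \frac{j-b}{n-b}\ \le\ \frac jn\ } \tag{2}
$$

The left inequality holds because $j-\lambda\le j-b$ and $j-b\ge0$. The right one is equivalent to $jb\le nb$.

## 5 Universal Approximation of Snuffy

We first identify $L$ as a covering time.

**Lemma 1.** *The first $p\ge 1$ Snuffy patterns are universal approximator sparsity patterns if and only if $C=\Lambda^1\cup\dots\cup\Lambda^p$ has at least $m$ elements.*

*Proof.* Condition 1 holds by definition. For condition 3, take any $g\in\Lambda^1$. It attends to all patches in layer $1$ and to itself in every layer. All patches attend to $g$ in layer $p+1$, where the first pattern recurs.

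Condition 2 says that, of any two consecutive patches in the order $\gamma$, at least one lies in $C$. If $|C|\ge m$, we obtain such an order by putting elements of $C$ in the $m$ even positions. Conversely, in any such order each of the $m$ disjoint pairs $\{\gamma(2i-1),\gamma(2i)\}$ meets $C$, so $|C|\ge m$. ∎

Combining Lemma 1 with (2) removes the dependence between draws.

**Proposition 1.** *For all $n$, $\lambda_{top}$ and $\lambda_r$,*

$$
S_{m-\lambda}\ \preceq\ \lambda_rL\ \preceq\ S_m+\lambda_r .
$$

*Proof.* See Supplementary Material A.1.

The central limit theorem for $S_m$ now yields the main result.

**Theorem 2.** *For arbitrary $\lambda_r=\lambda_r(n)$ and $\lambda_{top}=\lambda_{top}(n)$, and for every real $c$,*

$$
\limsup_{n\to\infty}\ \mathbb P\Big(L>\frac{n\log2+c\sqrt n}{\lambda_r}+1\Big)\le1-\Phi(c/\sigma), \tag{3}
$$

$$
\limsup_{n\to\infty}\ \mathbb P\Big(L<\frac{n\log2-c\sqrt n}{\lambda_r}-\frac{3\lambda}{\lambda_r}\Big)\le1-\Phi(c/\sigma). \tag{4}
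$$

*If $\lambda=o(\sqrt n)$, then $(\lambda_rL-n\log2)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$, and so for every $c>0$,*

$$
\lim_{n\to\infty}\mathbb P\Big(\Big|L-\frac{n\log 2}{\lambda_r}\Big|>\frac{c\sqrt n}{\lambda_r}\Big)=2\big(1-\Phi(c/\sigma)\big). \tag{5}
$$

*Proof.* See Supplementary Material A.3.

## 6 Results and Analysis

This section and the next compare Theorem 2 with (1). Neither is needed for its proof.

Let $D(c)=1-\Phi(c)-2(1-\Phi(c/\sigma))$ for $c\ge0$. Then $D(0)=-1/2$ and $D(\infty)=0$. The derivative $D'(c)$ has the sign of $\frac2\sigma e^{-c^2(\sigma^{-2}-1)/2}-1$, which changes once, from positive to negative. Hence $D$ has a unique zero $c_0$, and $D(c)\ge0$ exactly when $c\ge c_0$. Numerically, $c_0\approx0.61$.

Theorem 2 thus gives the conclusions sought in [9] in the following form.

**Sufficient Number of Layers.** Let $c\ge0$. By (3) and $\sigma<1$, for all parameter values, $\lfloor(n\log2+c\sqrt n)/\lambda_r\rfloor+1$ layers meet the criterion with probability at least $\Phi(c)-o(1)$.

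**Two-sided Bound.** Suppose that $\lambda_{top}\le K\lambda_r$ for a constant $K$, as in [9]. Adding (3) and (4) gives, over the whole range $\lambda_r=\mathcal O(n)$ and for every $c>0$,

$$
\limsup_{n\to\infty}\mathbb P\Big(\Big|L-\frac{n\log 2}{\lambda_r}\Big|>\frac{c\sqrt n}{\lambda_r}+3(K+1)\Big)\le2\big(1-\Phi(c/\sigma)\big). \tag{6}
$$

The right side is at most $1-\Phi(c)$ for every $c\ge c_0$.

**Sharp Concentration.** If $\lambda=o(n)$, then $\lambda_rL/(n\log2)\to1$ in probability. Indeed, for fixed $c,\varepsilon>0$ we eventually have $c\sqrt n+3\lambda<\varepsilon n$. Apply (3) and (4), and then let $c\to\infty$.

## 7 Ablation Study

We now show that none of the changes to (1) can be undone.

**Effect of the Gaussian Tail.** Take $\lambda_r=\lambda_{top}=1$. By (5), equality (1) fails for every positive $c\ne c_0$. At $c=1$, for example, the limit is about $0.071$ rather than $0.159$. For $0<c<c_0$ even the inequality "$\le$" fails. A bounded additive allowance does not help, since it leaves the limit in (5) unchanged.

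**Effect of the Upper Allowance.** Take $\lambda_{top}=0$ and $\lambda_r=m-1$. Lemma 1 gives $L\ge2$, while $(n\log2+c\sqrt n)/\lambda_r\to2\log2<2$. Without the term $+1$, the probability in (3) would eventually equal $1$.

**Effect of the Lower Allowance.** Fix $K\ge1$, and take $\lambda_{top}=m$ and $\lambda_r=\lceil m/K\rceil$. Then $L=1$, while $(n\log2-c\sqrt n)/\lambda_r\to2K\log2$ and $\lambda/\lambda_r\to K+1$. So (4) requires a term of order $\lambda/\lambda_r$.

**Effect of Assuming $\lambda_r=o(n)$.** This stronger hypothesis does not remove the need for an allowance. Take $\lambda_{top}=0$, $k=\lfloor n^{1/4}\rfloor$ and $\lambda_r=\lfloor n\log2/(k+\frac12)\rfloor$. The window in (1) has center $k+\frac12+o(1)$ and radius $o(1)$, so it eventually contains no integer.

## 8 Conclusion and Discussion

The layer bound for Snuffy follows from a pairing argument and inequality (2). The table compares the two proofs.

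| Step | Argument in [9] | This note |
|---|---|---|
| Hamiltonian path | Cited Hamiltonicity theorem | Fill the even positions |
| Groups to single draws | Random blocks and a cited concentration lemma [8] | Inequality (2) |
| Gaussian limit | Cited theorem of Baum and Billingsley [1] | Two integrals and Lyapunov's theorem |
| Fixed patches $\Lambda_{top}$ | Assumed not to affect the threshold | Included in (2) |

Lemma 1 also supplies the converse implication, which any lower bound on $L$ requires. It further avoids a misquotation: [9] states the Chvátal–Erdős theorem [7] with chromatic number in place of connectivity, and that version fails for a triangle with a pendant edge.

As in [9], $L$ counts the patterns needed to meet the criterion of Theorem 1. The approximating network cycles through those patterns, and its total depth depends on the target function and the accuracy.

## References

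1. Baum, L.E., Billingsley, P.: Asymptotic distributions for the coupon collector's problem. Ann. Math. Statist. 36(6), 1835–1839 (1965)
2. Berend, D., Sher, T.: On a conjecture on uniform group drawings in the coupon collector problem. arXiv:2509.17201 (2025)
3. Berend, D., Sher, T.: Asymptotic results for uniform group drawing in the coupon collector's problem. arXiv:2605.06953 (2026)
4. Betken, C., Thäle, C.: Approaching the coupon collector's problem with group drawings via Stein's method. arXiv:2202.07485 (2022)
5. Billingsley, P.: Probability and Measure, 3rd edn. Wiley (1995)
6. Cheng, J., Lin, T., Shen, Z., Li, Q.: A unified framework for establishing the universal approximation of transformer-type architectures. arXiv:2506.23551 (2025)
7. Chvátal, V., Erdős, P.: A note on Hamiltonian circuits. Discrete Math. 2, 111–113 (1972)
8. Falgas-Ravry, V., Larsson, J., Markström, K.: Speed and concentration of the covering time for structured coupon collectors. arXiv:1601.04455 (2016)
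9. Jafarinia, H., Alipanah, A., Hamdi, D., Razavi, S., Mirzaie, N., Rohban, M.H.: Snuffy: Efficient whole slide image classifier. arXiv:2408.08258 (2024)
10. Mikhailov, V.G.: Asymptotic normality of the number of empty cells for group allocation of particles. Teor. Veroyatnost. i Primenen. 25(1), 83–91 (1980)
11. Sellke, T.M.: How many IID samples does it take to see all the balls in a box? Ann. Appl. Probab. 5(1), 294–309 (1995)
12. Vatutin, V.A., Mikhailov, V.G.: Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Teor. Veroyatnost. i Primenen. 27(4), 684–692 (1982)
13. Yun, C., Chang, Y.-W., Bhojanapalli, S., Rawat, A.S., Reddi, S.J., Kumar, S.: $O(n)$ connections are expressive enough: Universal approximability of sparse transformers. NeurIPS (2020), arXiv:2006.04862

---

# Supplementary Material

## A Theory

We compare $\lambda_rL$ with the sums $S_k$, estimate those sums, and then deduce Theorem 2.

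### A.1 The Comparison: Proof of Proposition 1

Let $T$ be the number of draws in Section 4.2 until at least $m$ patches are covered, with $T=0$ if $\lambda_{top}\ge m$. By Lemma 1, $L=\max\{1,\lceil T/\lambda_r\rceil\}$, and hence $T\le\lambda_rL\le T+\lambda_r$. It suffices to show that $S_{m-\lambda}\preceq T\preceq S_m$.

The conditional probability of a repeat depends only on the covered count $j$ and on the index of the draw, which determines $b$. We may therefore generate the count from independent uniform variables $U_{j,i}$ on $(0,1)$. Declare the $i$th draw made at count $j$ to be a repeat if $U_{j,i}<(j-b)/(n-b)$, and otherwise raise the count by one. Each draw reads a variable that has not been read before, so the count has the correct law.

We have $T=\sum_{\lambda_{top}\le j<m}W_j$, where $W_j$ is the number of draws made at count $j$. By (2),

$$
\min\Big\{i\ge1:U_{j,i}\ge\frac{j-\lambda}n\Big\}\ \le\ W_j\ \le\ \min\Big\{i\ge1:U_{j,i}\ge\frac jn\Big\}.
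$$

The minima on the right, for $0\le j<m$, are independent and have the laws of $G_j$. Their sum is a copy of $S_m$ and is at least $T$. The minima on the left, for $\lambda\le j<m$, are independent and have the laws of $G_{j-\lambda}$. Their sum is a copy of $S_{m-\lambda}$ and is at most $T$, because $\lambda\ge\lambda_{top}$. ∎

### A.2 Concentration of the Geometric Sums

**Lemma 2.** *We have $(S_m-n\log2)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$. Moreover, for every $a>0$,*

$$
\mathbb P\big(S_m-S_{m-\lambda}>3\lambda+a\big)\le\frac1{2a}. \tag{7}
$$

*Proof.* With $x=j/n\le1/2$, the variable $G_j$ has mean $1/(1-x)$ and variance $x/(1-x)^2$. Both functions are increasing and at most $2$ on $[0,1/2]$. Comparing sums with integrals gives

$$
\mathbb ES_m=n\int_0^{1/2}\frac{dx}{1-x}+\mathcal O(1)=n\log2+\mathcal O(1),
$$

$$
\operatorname{Var}S_m=n\int_0^{1/2}\frac{x\,dx}{(1-x)^2}+\mathcal O(1)=\sigma^2n+\mathcal O(1).
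$$

Since $\mathbb P(G_j>i)\le2^{-i}$, the third absolute central moments of the $G_j$ are uniformly bounded. Lyapunov's ratio is therefore $\mathcal O(n^{-1/2})$, which proves the first claim.

The difference $S_m-S_{m-\lambda}$ is a sum of at most $\lambda$ of the $G_j$, so its mean and variance are at most $2\lambda$. By Chebyshev's inequality, the probability in (7) is at most $2\lambda/(\lambda+a)^2\le1/(2a)$. ∎

### A.3 Proof of Theorem 2

By Proposition 1, the probability in (3) is at most $\mathbb P(S_m>n\log2+c\sqrt n)$. By Lemma 2 this tends to $1-\Phi(c/\sigma)$.

By Proposition 1 and (7) with $a=n^{1/4}$, the probability in (4) is at most

$$
\mathbb P\big(S_{m-\lambda}<n\log2-c\sqrt n-3\lambda\big)\le\mathbb P\big(S_m<n\log2-c\sqrt n+n^{1/4}\big)+\tfrac12n^{-1/4}.
$$

By Lemma 2 the right side tends to $\Phi(-c/\sigma)=1-\Phi(c/\sigma)$.

Finally, suppose that $\lambda=o(\sqrt n)$. Then $\lambda_r/\sqrt n\to0$, and (7) with $a=n^{1/4}$ shows that $(S_m-S_{m-\lambda})/\sqrt n\to0$ in probability. After subtracting $n\log2$ and dividing by $\sqrt n$, both outer variables in Proposition 1 therefore converge in distribution to $\mathcal N(0,\sigma^2)$. The distribution function of $(\lambda_rL-n\log2)/\sqrt n$ lies between theirs, so it has the same limit. This gives (5). ∎
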